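# Two Outputs Cannot Lower the Regret Exponent of Contextual Combinatorial GP Bandits, but Three Can

Claude

*Autonomous unpublished manuscript*

## Abstract

In contextual combinatorial Gaussian process (GP) bandits with group constraints, each selected base arm reveals a reward outcome and a constraint outcome. The two are modeled jointly so that their correlation can be exploited, yet the known regret rate does not depend on it. We ask how much the best possible correlation could help. We fix one output to be Matérn with smoothness $\nu$ in dimension $D$, and leave the other outputs and all cross-covariances arbitrary. Write the worst-case regret due to the Matérn output as $T^{(\nu+\theta D)/(2\nu+\theta D)}$, so that independent outputs give $\theta=1$, and put $q=2\nu/D$. We prove that no two-output prior achieves $\theta<1$ for all large $T$. Three-output priors do, and the best value is the root in $(0,1)$ of $2(1-\theta)(1+\sqrt{q/\theta})=q$. If the rate only has to hold along a sequence of horizons, the best value with $p$ outputs is $1/(1+q+\dots+q^{p-1})$. Jointly stationary priors and the TCGP-UCB algorithm attain all these exponents.

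## 1 Introduction

A bandit learner often observes more than the quantity it optimizes. A federated learning server that assigns a task to a client, for example, measures both the usefulness of the returned model and its privacy cost. Elahi et al. (2023) formalized this situation as a contextual combinatorial multi-armed bandit with changing action sets (C3-MAB) and group constraints. They drew the two expected outcomes from a two-output GP, with the stated aim of using their correlation.

Their algorithm, TCGP-UCB, conditions on both outputs. Their super arm regret bound, however, uses the information gain of the reward output alone. For a Matérn kernel it is $\tilde O(T^{(\nu+D)/(2\nu+D)})$, whatever the cross-covariance. There is good reason to suspect that this is loose. In one-dimensional regression with random inputs, noisy observations of the derivative improve the nonparametric rate all the way to the parametric one (Hall & Yatchew, 2007).

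In this paper, we determine whether any cross-covariance gives a polynomial improvement when contexts arrive arbitrarily. The answer depends on the number of outputs, and it changes between two and three.

### 1.1 Our contributions

**(i)** We characterize the worst-case regret of every multi-output prior up to logarithmic factors. **(ii)** We prove that no second output lowers the regret exponent of a Matérn output. The second output need not be stationary or even continuous. **(iii)** We construct a three-output prior that lowers the exponent, and prove that no three-output prior does better. **(iv)** For every number of outputs, we find the best exponent attainable along a sequence of horizons.

### 1.2 Related Work

Information gain bounds for GP bandits go back to Srinivas et al. (2012), and Nika et al. (2021) brought them to the C3-MAB problem. For one output in the frequentist setting, nearly matching lower bounds are known for Matérn kernels (Scarlett et al., 2017) and for general kernels (Ma & Scarlett, 2026). These do not restrict a learner who sees additional outputs.

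Chowdhury & Gopalan (2021) give multi-task upper bounds in terms of the joint information gain. Huang et al. (2026) use paired auxiliary observations to reduce the noise variance in the leading regret term. Shekhar & Javidi (2021) show that gradients help a learner who chooses its own inputs. In geostatistics, Zhang & Cai (2015) and Chen et al. (2026) study when joint prediction beats separate prediction under particular covariance models. To our knowledge, no earlier work optimizes the rate over all cross-covariances.

Several of our tools are borrowed. The count $N_j$ below is a Gaussian form of the eluder dimension (Russo & Van Roy, 2013). Lemma 1 uses the low-rank splitting of Vakili et al. (2021), and Lemma 3 uses a classical eigenvalue bound (Schaback, 1995). The area argument for Theorem 3 is inspired by the study of uniform exponents in Diophantine approximation (Schmidt & Summerer, 2009).

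## 2 Problem Formulation

### 2.1 Base Arms and Base Arm Outcomes

We use the model of Elahi et al. (2023), with $p\ge2$ outputs in place of two. At most $M$ base arms arrive in round $t\le T$, with contexts $x_{t,m}\in\mathcal X=[0,1]^D$. The learner selects a super arm $S_t$ from a given family of sets of at most $K$ base arms. Each selected arm with context $x$ reveals $\boldsymbol r(x)$, which is $\boldsymbol f(x)\in\mathbb R^p$ plus independent $\mathcal N(0,\sigma^2I_p)$ noise, where $\sigma>0$.

### 2.2 Super Arm and Group Rewards

A super arm $S$ has expected reward $u(S,f_1(\boldsymbol x_{t,S}))$. The base arms form disjoint groups. A group $G$ that meets $S$ has expected reward $v_G(f_2(\boldsymbol x_{t,G\cap S}))$ and a threshold $\gamma_{t,G}$. The functions $u$ and $v_G$ are the means of known functions of the noisy outcomes. They are coordinatewise nondecreasing and $\ell_1$-Lipschitz, with constants $B'$ and $B$ respectively. The outputs $f_3,\dots,f_p$ are observed but enter no reward.

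### 2.3 Regret

A super arm is *good* if every group it meets reaches its threshold. We assume that each round has a good super arm, and write $\mathrm{opt}_t$ for the best expected reward of one. The super arm and group regrets are

$$R_s(T)=\sum_{t\le T}\big(\mathrm{opt}_t-u(S_t,f_1(\boldsymbol x_{t,S_t}))\big),\qquad R_g(T)=\sum_{t\le T}\sum_{G:\,G\cap S_t\ne\emptyset}\big[\gamma_{t,G}-v_G(f_2(\boldsymbol x_{t,G\cap S_t}))\big]_+ .$$

An *instance* specifies the contexts, feasible super arms, groups, thresholds and reward functions. It may depend on the prior and on $T$, but not on the realization of $\boldsymbol f$.

### 2.4 Structure of Base Arm Outcomes

The prior of $\boldsymbol f$ is a known centered GP with $\operatorname{Var}f_j(x)\le1$ for all $j$ and $x$. Let $\mathcal P_p$ be the class of all such priors in which $f_1$ is a fixed unit-variance Matérn process of smoothness $\nu>0$. Its spectral density satisfies $\varphi(\omega)\asymp(1+|\omega|)^{-2\nu-D}$. Put

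$$s=\frac\nu D,\qquad q=2s,\qquad \kappa(\theta)=\frac{\nu+\theta D}{2\nu+\theta D}=\frac{s+\theta}{q+\theta}.$$

The function $\kappa$ is increasing, and $\kappa(1)$ is the exponent in the bound of Elahi et al. (2023).

### 2.5 Posterior Widths

The *width* of $f_j(x)$ is its posterior standard deviation given all $p$ coordinates of the earlier outcomes. Let $N_j(\epsilon)$ be the supremum of the lengths of sequences $x_1,x_2,\dots$ in which every $f_j(x_i)$ has width above $\epsilon$, given one outcome at each of $x_1,\dots,x_{i-1}$. Repetitions are allowed. Define

$$W_j(T)=\sup_{\epsilon>0}\ \epsilon\min\{T,N_j(\epsilon)\}.$$

Unlike the information gain of $f_j$, this quantity depends on the cross-covariances.

## 3 Algorithm

Our upper bounds concern TCGP-UCB of Elahi et al. (2023), run with exact oracles on the $p$-output posterior. Fix $\zeta,\delta\in(0,1)$ and set $\beta_t=2\log(2M\pi^2t^2/(3\delta))$. Let $\mu_j$ and $\sigma_j$ denote the current posterior mean and width of $f_j$. In round $t$, the algorithm does the following.

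1. Compute $i_t=\mu_1+\sqrt{\beta_t}\,\sigma_1/(1-\zeta)$ and $i_t'=\mu_2+\sqrt{\beta_t}\,\sigma_2/\zeta$ at the available contexts.
2. Keep the super arms that are good when $f_2$ is replaced by $i_t'$.
3. Among these, play one that maximizes $u$ when $f_1$ is replaced by $i_t$.

## 4 Theoretical Analysis

We first show that $W_j$ governs the worst-case regret. All proofs are in Appendix B.

**Theorem 1.** *For every prior and every $T$, the following hold.*

*(a) On every instance, with probability at least $1-\delta$, TCGP-UCB satisfies*

$$R_s(T)\le\tfrac{2-\zeta}{1-\zeta}B'K\sqrt{\beta_T}\,(1+\log T)W_1(T),\qquad R_g(T)\le\tfrac{1+\zeta}{\zeta}BK\sqrt{\beta_T}\,(1+\log T)W_2(T).$$

*(b) On some instance with $K=B'=1$, $M=2$ and vacuous constraints, every algorithm has $\mathbb ER_s(T)\ge W_1(T)/24$. Moreover, $R_s(T)\ge W_1(T)/48$ with probability at least $1/11$.*

*(c) On some instance with $K=B=1$, $M=O(T^2)$, linear group rewards and known constant super arm rewards, every algorithm has $\mathbb E[R_s(T)+R_g(T)]\ge W_2(T)/10$.*

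We therefore call $\limsup_{T\to\infty}\log W_1(T)/\log T$ the *regret exponent* of the prior. If the Matérn output is instead the constraint output $f_2$, the results below hold for $W_2$ by relabeling.

**Theorem 2 (two outputs).** *Every prior in $\mathcal P_2$ has regret exponent exactly $\kappa(1)$. More precisely, $W_1(T)=\tilde O(T^{\kappa(1)})$, and*

$$W_1(T)\ge T^{\kappa(1)}/\log^2T\quad\text{for infinitely many }T.$$

Thus the exponent of Elahi et al. (2023) cannot be improved for any two-output prior, by any algorithm. One more output changes this.

**Theorem 3 (three outputs).** *Let $\theta^*$ be the unique solution in $(0,1)$ of*

$$2(1-\theta)\big(1+\sqrt{q/\theta}\big)=q .$$

*Every prior in $\mathcal P_3$ has regret exponent at least $\kappa(\theta^*)$. Some jointly stationary prior in $\mathcal P_3$ has $W_1(T)=\tilde O(T^{\kappa(\theta^*)})$.*

**Remark 1.** An extra output helps by acting as an amplified copy of the high frequencies of $f_1$. When contexts are repeated, the copy is useful only over frequencies where its amplification is almost exactly constant. The amplification must also grow without bound, so there must be stretches of frequencies over which the output is useless. Two extra outputs can take turns, with one in use while the other raises its amplification. The constant $\theta^*$ comes from the best such schedule.

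Theorem 2 leaves room for gains at favorable horizons. Our last theorem gives their exact order.

**Theorem 4 (favorable horizons).** *Let $\theta_p=1/(1+q+\dots+q^{p-1})$. There is $c>0$ such that $W_1(T)\ge cT^{\kappa(\theta_p)}$ for all $T$ and all priors in $\mathcal P_p$. Some jointly stationary prior in $\mathcal P_p$ has $\liminf_{T\to\infty}\log W_1(T)/\log T=\kappa(\theta_p)$.*

**Corollary 1.** *As $p\to\infty$, the infimum of the regret exponent over $\mathcal P_p$ tends to $\max\{1/2,\,1-\nu/D\}$.*

**Table 1.** Best exponents of $T$ over all cross-covariances.

| $\nu/D$ | $p=2$, all horizons | $p=3$, all horizons | $p=2$, favorable horizons | $p=3$, favorable horizons |
|---|---|---|---|---|
| 1/2 | 0.750 | 0.717 | 0.667 | 0.625 |
| 3/2 | 0.625 | 0.577 | 0.538 | 0.513 |
| 5/2 | 0.583 | 0.540 | 0.516 | 0.503 |

**Remark 2.** The gains concern the regret caused by the Matérn output. The extra outputs in our constructions are rougher, and we claim no improvement for rewards that depend on them. The lower bounds are worst cases over all instances of Section 2. Special classes, such as unconstrained linear rewards or i.i.d. contexts, may be easier.

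## 5 Conclusion

We studied how far correlated outputs can lower the regret of C3-MAB problems with a Matérn output. A second output can give a polynomial gain at some horizons, but never at all large horizons. A third can give one at all large horizons, and we found its optimal exponent. For $p\ge4$, the best regret exponent lies between $\kappa(\theta_p)$ and the value given by condition (5) below. We have not determined it exactly.

## A Table of Notation

| Symbol | Explanation |
|---|---|
| $\lVert X\rVert$, $\lvert w\rvert$ | $L^2$ norm of a random variable, Euclidean norm of a vector |
| $V$ | Finite-dimensional subspace of the closed span of the variables $f_j(x)$ |
| Residual modulo $V$ | Projection onto $V^\perp$ |
| Level of a frequency $\omega$ | $D\log\lvert\omega\rvert$ |
| $F_{[b,b')}$ | Spectral component of $f_1$ with levels in $[b,b')$ |
| Level-$b$ filter | $f_1$ filtered by a radial multiplier with values in $[-1,1]$ that vanishes above level $b$ |
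| $c,C$ | Positive constants that depend only on the model parameters and on parameters fixed in the current proof |

Components on disjoint bands are independent. Integrating $\varphi$ gives

$$\|F_{[b,\infty)}(x)\|\le Ce^{-sb}.\tag{1}$$

## B Proofs

### B.1 Auxiliary Proofs

For $w\in\mathbb R^p$, define $N_w$ like $N_j$, with $w\cdot\boldsymbol f$ in place of $f_j$. We first bound it for nearly finite-dimensional processes.

**Lemma 1.** *Let $n\ge1$ and $\dim V\le n$. If $\operatorname{dist}(w\cdot\boldsymbol f(x),V)\le\epsilon/2$ for all $x$, then*

$$N_w(\epsilon)\le Cn(1+|w|^2/\epsilon^2)\log(2+|w|/\epsilon).$$

*Proof.* Take a sequence of length $k$ with all widths above $\epsilon$. Keep only the observations $w\cdot\boldsymbol r(x_i)$, and add independent noise to raise their noise variance to $\lambda=\sigma^2|w|^2+\epsilon^2$. This can only increase the widths.

Let $\Gamma$ be the covariance matrix of the variables $w\cdot\boldsymbol f(x_i)$. Projection onto $V$ and $V^\perp$ splits it into two positive semidefinite parts. The first has rank at most $n$ and trace at most $kp|w|^2$. The second has trace at most $k\epsilon^2/4$. The chain rule for determinants and concavity of $\log\det$ give

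$$\frac{k\epsilon^2}{2\lambda}\le k\log\Big(1+\frac{\epsilon^2}\lambda\Big)\le\log\det\Big(I+\frac\Gamma\lambda\Big)\le n\log\Big(1+\frac{kp|w|^2}{n\lambda}\Big)+\frac{k\epsilon^2}{4\lambda}.$$

So $y=k\epsilon^2/(n\lambda)$ satisfies $y/4\le\log(1+y)+\log(1+p|w|^2/\epsilon^2)$, which implies $y\le C\log(2+|w|/\epsilon)$. ∎

The next two lemmas describe how well subspaces approximate $f_1$.

**Lemma 2.** *Let $g$ be a level-$b$ filter and $b,\tau\ge0$. Some subspace of dimension at most $C(e^b+\tau^D)$ lies within $e^{-s\tau}$ of every $g(x)$.*

*Proof.* Let $k=\lceil e^2\sqrt D\,e^{b/D}+s\tau\rceil$. In the spectral representation of $g$, replace $e^{i\omega\cdot x}$ by its Taylor polynomial of degree below $k$. The error is at most $(\sqrt D\,e^{b/D})^k/k!\le e^{-k}$, and $g$ has variance at most one. The resulting polynomial in $x$ has at most $k^D$ random coefficients. Take their span. ∎

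**Lemma 3.** *Let $n\ge1$, $\dim V\le n$ and $0<\mu\le1$. Outside a set of contexts of Lebesgue measure at most $\mu$, we have $\operatorname{dist}(f_1(x),V)\ge c(\mu/n)^s$.*

*Proof.* Let $\chi$ be smooth, even and supported in the open unit ball, with $\chi(0)=1$. For $h\le1$, rapid decay of $\hat\chi$ gives $h^{2\nu+D}|\hat\chi(h\omega)|\le C\varphi(\omega)$. For $h$-separated points $x_i$ and real $a_i$, it follows that

$$\Big\|\sum_ia_if_1(x_i)\Big\|^2\ge ch^{2\nu}\sum_{i,j}a_ia_j\,\chi\Big(\frac{x_i-x_j}h\Big)=ch^{2\nu}|a|^2 .$$

Put $h=\frac12(\mu/(2n))^{1/D}$. A set of measure above $\mu$ contains $k>2n$ points that are $h$-separated, since the $h$-balls around a maximal separated subset cover it. Passing to residuals modulo $V$ changes their covariance matrix by rank at most $n$. The residual covariance therefore has trace at least $ch^{2\nu}k/2$. Hence every set of measure above $\mu$ contains a point with $\operatorname{dist}(f_1(x),V)\ge ch^\nu$. Apply this to the set where that inequality fails. ∎

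The following lemma converts a bound on $N_1$ into linear relations among the outputs at a single context. It is what lets us treat arbitrary cross-covariances.

**Lemma 4.** *Suppose $N_1(\epsilon)\le Q/\epsilon^2$. For every $n>0$ there is a subspace $V$ with $\dim V\le n$ such that each $x$ admits $w\in\mathbb R^p$ with*

$$|w|^2\le\frac{pQ}{\sigma^2n},\qquad\operatorname{dist}\big(f_1(x)-w\cdot\boldsymbol f(x),V\big)\le\epsilon .$$

*Proof.* Put $k=\lfloor pQ/(\epsilon^2n)\rfloor$. We build a sequence in blocks, letting $V$ be the span of all outputs at the contexts used so far. If some $f_1(x)$ has conditional standard deviation above $\epsilon$ given $V$ and $k$ fresh outcomes at $x$, append $k+1$ copies of $x$.

Each copy has width above $\epsilon$, because $V$ is at least as informative as the outcomes in earlier blocks. The process therefore stops after at most $Q/(\epsilon^2(k+1))\le n/p$ blocks, with $\dim V\le n$.

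Now project any $f_1(x)$ onto the span of $V$ and $k$ fresh outcomes at $x$. This gives $v\in V$ and vectors $w^1,\dots,w^k$, with sum $w$, such that

$$\|f_1(x)-v-w\cdot\boldsymbol f(x)\|^2+\sigma^2\sum_i|w^i|^2\le\epsilon^2.$$

Cauchy–Schwarz gives $|w|^2\le k\epsilon^2/\sigma^2$. ∎

Given $x$ and $V$, let $\phi\ne0$ be the residual of $f_1(x)$. Define the *slope* $\ell=\mathbb E[\boldsymbol f(x)\phi]/\|\phi\|^2\in\mathbb R^p$. Its first coordinate is $1$, and Cauchy–Schwarz gives

$$|\ell|\le\frac{\sqrt p}{\|\phi\|},\qquad|1-w\cdot\ell|\le\frac{\operatorname{dist}(f_1(x)-w\cdot\boldsymbol f(x),V)}{\|\phi\|}.\tag{2}$$

All our upper bounds on $W_1$ come from the next criterion.

**Lemma 5.** *Let $\tau\ge1$ and $\Theta\ge\max\{0,(1-q)\tau\}$. Suppose $f_1$ is a sum of at most $C$ processes $w\cdot\boldsymbol f$. Suppose each is uniformly within $Ce^{-s\tau}$ of a level-$b$ filter, for some $b\ge0$ with $|w|\le C$ and $|w|^2e^b\le Ce^\Theta$. Then*

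$$W_1(T)\le C\tau^{D+1}e^{s\tau+\Theta}\quad\text{for all }T\le e^{q\tau+\Theta}.$$

*Proof.* Let $0\le\tau'\le\tau$. By (1), discarding the levels above $\tau'$ changes each filter by at most $Ce^{-s\tau'}$. By Lemma 2, each summand is then within $Ce^{-s\tau'}$ of a subspace of dimension at most $C\tau^De^{\min(b,\tau')}$.

Apply Lemma 1 to each summand. The width of a sum is at most the sum of the widths, and passing to a subsequence only increases widths. Hence, for a constant $C_1\ge1$,

$$N_1(C_1e^{-s\tau'})\le C\tau^{D+1}\big(e^{\tau'}+e^{\Theta+q\tau'}\big).$$

Since $(1-s)\tau'\le s\tau+\Theta$, this gives the required bound on $\epsilon N_1(\epsilon)$ for $C_1e^{-s\tau}\le\epsilon\le C_1$. For smaller $\epsilon$, use $\epsilon T\le C_1e^{s\tau+\Theta}$. For larger $\epsilon$, we have $N_1(\epsilon)=0$. ∎

We now define the priors used in the constructions. Let $m=p-1$. Take levels $0\le b_1<b_2<\cdots\to\infty$ and gains $0\le g_1\le g_2\le\cdots$ with $\sum_ke^{g_k-qb_k}<\infty$. The *staircase prior* has

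$$f_{j+1}=c_0\sum_{k\equiv j\ (\mathrm{mod}\ m)}e^{g_k/2}F_{[b_k,b_{k+m})},\qquad j=1,\dots,m.$$

It is jointly stationary. By (1), it lies in $\mathcal P_p$ for small $c_0>0$.

**Lemma 6.** *Let $\tau\ge1$ and $k_0\le k_1\le k_0+C$. A staircase prior satisfies the hypotheses of Lemma 5 if*

$$e^{-g_k}\sum_{i\ge1}e^{g_{k+im}-qb_{k+im}}\le Ce^{-q\tau}\quad\text{for }k_0\le k\le k_1,\tag{3}$$

$$\Theta\ge\max\Big\{b_{k_0},\ \max_{k_0\le k<k_1}(b_{k+1}-g_k),\ \tau-g_{k_1},\ (1-q)\tau\Big\}.\tag{4}$$

*Proof.* Let $H_k=c_0^{-1}e^{-g_k/2}f_{j+1}$, where $j\equiv k\pmod m$. Its multiplier lies in $[0,1]$ below level $b_k$, equals $1$ on $[b_k,b_{k+m})$, and is at least $1$ above that band. By (1) and (3), resetting the multiplier to $1$ above the band changes $H_k(x)$ by at most $Ce^{-s\tau}$. Write

$$f_1=(f_1-H_{k_0})+\sum_{k_0\le k<k_1}(H_k-H_{k+1})+H_{k_1}.$$

The three kinds of terms are within $Ce^{-s\tau}$ of filters of levels $b_{k_0}$, $b_{k+1}$ and $\tau$, respectively. Their coefficient vectors have squared norms at most $C$, $Ce^{-g_k}$ and $Ce^{-g_{k_1}}$. Now use (4). ∎

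### B.2 Proof of Theorem 1

**(a)** We begin as Elahi et al. (2023) do. By a union bound, with probability at least $1-\delta$ we have $|f_j-\mu_j|\le\sqrt{\beta_t}\sigma_j$ for $j=1,2$ at every available context in every round. On this event,

$$0\le i_t-f_1\le\tfrac{2-\zeta}{1-\zeta}\sqrt{\beta_t}\,\sigma_1,\qquad0\le i_t'-f_2\le\tfrac{1+\zeta}{\zeta}\sqrt{\beta_t}\,\sigma_2.$$

By monotonicity, every good super arm is kept, so the index reward of $S_t$ is at least $\mathrm{opt}_t$. The Lipschitz conditions and the disjointness of groups bound the two regrets of round $t$ by $B'\sum_{S_t}(i_t-f_1)$ and $B\sum_{S_t}(i_t'-f_2)$.

In each round, record the largest width of $f_j$ among the selected arms. At most $\min\{T,N_j(\epsilon)\}$ records exceed $\epsilon$, so the $i$th largest is at most $W_j(T)/i$. The records thus sum to at most $(1+\log T)W_j(T)$, which proves (a).

For (b) and (c), take $j=1$ and $j=2$ respectively, and assume $W_j(T)>0$. Choose $\epsilon$ so that $n=\min\{T,N_j(\epsilon)\}$ satisfies $\epsilon n\ge W_j(T)/2$. Let $x_1,\dots,x_n$ be a corresponding sequence. In round $t\le n$, all arms have context $x_t$. Later rounds offer one unconstrained arm. Under any algorithm, $y=f_j(x_t)$ is then conditionally Gaussian with standard deviation above $\epsilon$ when round $t\le n$ begins.

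**(b)** Put $a=\epsilon/2$, and offer two arms with rewards $u_\pm(y)=\frac12(y\pm a\sin(y/a))$. These are nondecreasing and $1$-Lipschitz. They are the means of $\frac12\big(r_1\pm ae^{\sigma^2/(2a^2)}\sin(r_1/a)\big)$. The regret of a round lies in $[0,a]$, and its conditional mean is at least

$$\frac a2\Big(\mathbb E\sin^2(y/a)-|\mathbb E\sin(y/a)|\Big)\ge\frac a2\Big(\frac{1-e^{-8}}2-e^{-2}\Big)\ge\frac a6 .$$

Thus $\mathbb ER_s\ge an/6$. Since $0\le R_s\le an$, we also have $\mathbb P(R_s\ge an/12)\ge1/11$.

**(c)** Let $L$ be the least multiple of $\epsilon/4$ with $L\ge10/\epsilon$. For each multiple $\gamma$ of $\epsilon/4$ in $[-L,L]$, offer an arm with reward $\gamma/2$. It forms its own group with constraint $y\ge\gamma$, except that the arm $-L$ is unconstrained. There are $O(\epsilon^{-2})=O(T^2)$ arms, as $\epsilon\ge W_2(1)/(2T)$.

We have $\mathrm{opt}_t\ge\frac12(y-\epsilon/4-[y-L]_+)$. The two regrets of arm $\gamma$ therefore sum to at least

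$$\tfrac12|y-\gamma|-\epsilon/8-[|y|-L]_+.$$

The last term is at most $y^2/(4L)$. So each round contributes at least $\epsilon(1/\sqrt{2\pi}-1/8-1/40)\ge\epsilon/5$ in expectation. ∎

### B.3 Proof of Theorem 2

The upper bound is Lemma 5 with the single summand $f_1$ and $b=\Theta=\tau$.

For the lower bound, let $A=3+2/s$. Suppose that $N_1(e^{-sb})\le e^{(q+1)b}b^{-A}$ for all large integers $b$. Apply Lemma 4 with $\epsilon=e^{-sb}$, $Q=e^bb^{-A}$ and $n=bQ$. Let $V_b$ be the sum of the resulting subspaces up to index $b$, so that $\dim V_b\le Ce^bb^{1-A}$.

Apply Lemma 3 with $\mu=1/(2b^2)$. These measures sum to less than one. Hence there is a single context $x$ whose residuals $\phi_b$ modulo $V_b$ satisfy $\|\phi_b\|\ge cb^2e^{-sb}$ for all large $b$.

Write the slopes at $x$ as $(1,y_b)$. The vector $w=(w_1,w_2)$ supplied by Lemma 4 at index $b$ has $|w|^2\le C/b$. Applying (2) to $V_b$ and $V_{b+1}$ gives

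$$w_2y_b=1-w_1+O(b^{-2}),\qquad w_2y_{b+1}=1-w_1+O(b^{-2}).$$

The first identity forces $|y_b|\ge c\sqrt b$. The two together give $y_{b+1}/y_b=1+O(b^{-2})$, so $y_b$ is bounded. This is a contradiction.

Therefore $T=\lceil e^{(q+1)b}b^{-A}\rceil\le N_1(e^{-sb})$ for infinitely many $b$. For these horizons,

$$W_1(T)\ge Te^{-sb}\ge T^{\kappa(1)}b^{-sA/(q+1)}.$$

Finally, $sA/(q+1)\le2$, and $b\le\log T$ for large $b$. ∎

### B.4 Proof of Theorem 3

**Construction.** We treat any $m=p-1\ge2$. Suppose $\theta\in(0,1)$ and $\rho>1$ satisfy

$$(1-\theta)(\rho^m-1)\le q(\rho^{m-1}-1/\theta).\tag{5}$$

Since $1/\theta>1/\rho$, this implies $(1-\theta)\rho<q$. Take the staircase prior with $b_k=\rho^k$ and $g_k=(1-\theta)\rho^{k+1}$. Then $g_k-qb_k=-c\rho^k$. The defining series converges, and the sum in (3) is at most $C$ times its first term. By (5),

$$g_{k+m}-qb_{k+m}-g_k\le-qb_{k+1}/\theta .$$

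For large $\tau$, choose $k_0,k_1$ with $b_{k_0}\le\theta\tau<b_{k_0+1}$ and $b_{k_1}\le\tau<b_{k_1+1}$. Then $k_1-k_0$ is bounded, (3) holds, and (4) holds with $\Theta=\theta\tau$. Lemmas 5 and 6 with $T=e^{(q+\theta)\tau}$ give $W_1(T)=\tilde O(T^{\kappa(\theta)})$.

For $m=2$ and $\rho=1+z$, condition (5) reads $(1-\theta)(2+z+q/(\theta z))\le q$. The minimum of the left side over $z>0$ is $2(1-\theta)(1+\sqrt{q/\theta})$, which decreases strictly from $\infty$ to $0$ on $(0,1)$. So **for $m=2$, condition (5) has a solution $\rho>1$ exactly when $\theta\ge\theta^*$.** This proves the upper bound.

**Lower bound.** Suppose a prior in $\mathcal P_3$ has exponent below $\kappa(\theta^*)$. Choose $0<\theta_0<\theta<\theta^*$ so that the exponent is below $\kappa(\theta_0)$. The definition of $W_1$ gives $N_1(e^{-s\tau})\le e^{(q+\theta_0)\tau}$ for all large $\tau$. We will derive (5) with $m=2$, which is a contradiction. All levels below are sufficiently large integers.

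*Step 1: Reduction to one context.* Fix $A>1$ with $A\theta_0<\theta$. For each level $b$, apply Lemma 4 with $n=e^b$, $\epsilon=e^{-s\tau}$ and $Q=e^{\theta_0\tau}$, once for $\tau=Ab$ and once for $\tau=Ab/\theta$. By (1) and Lemma 2, there is also a subspace of dimension at most $Ce^b$ within $Ce^{-sb}$ of every $f_1(x)$.

Let $V_b$ be the sum of all these subspaces up to level $b$, so that $\dim V_b\le Ce^b$. Lemma 3 with $\mu=1/(2b^2)$ gives a context $x$ at which the residuals of $f_1(x)$ satisfy

$$cb^{-q}e^{-sb}\le\|\phi_b\|\le Ce^{-sb}.\tag{6}$$

Let $\psi_b$ be the pair of residuals of $f_2(x)$ and $f_3(x)$. In this proof, $\ell_b=\mathbb E[\psi_b\phi_b]/\|\phi_b\|^2\in\mathbb R^2$ denotes the slope without its first coordinate.

Both vectors $w$ from Lemma 4 tend to zero as $b\to\infty$. Dividing their relations by $1-w_1$ gives $\eta_b,\xi_b\in\mathbb R^2$ such that, for all $i\ge b$,

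$$|\eta_b|\le e^{-(1-\theta)b/2},\qquad\|\phi_i-\eta_b\cdot\psi_i\|\le2e^{-sAb},\qquad\|\phi_i-\xi_b\cdot\psi_i\|\le2e^{-sAb/\theta}.\tag{7}$$

We use three terms.

- A vector $w\in\mathbb R^2$ *fits* level $b$ if $\|\phi_b-w\cdot\psi_b\|\le b^{-4}\|\phi_b\|$. In that case $|w\cdot\ell_b-1|\le b^{-4}$.
- Level $b$ is a *jump* if $|\ell_{b+1}|\ge(1+b^{-2})|\ell_b|$.
- Level $b$ is a *switch* if two vectors $w,w'$ fit it and $|w|\ge(1+b^{-2})|w'|$.

By (6) and (7), $\eta_b$ fits $b$ and $b+1$, while $\xi_b$ fits every level from $b$ to $\lceil b/\theta\rceil$. In particular $|\ell_b|\ge1/(2|\eta_b|)\to\infty$, so there are infinitely many jumps.

*Step 2: A jump determines the length of a fitting vector.* At a jump $b$, put $\Delta=\ell_{b+1}-\ell_b$, so that $|\ell_{b+1}|\le2b^2|\Delta|$. Let $P$ be the point nearest the origin on the line through $\ell_b$ and $\ell_{b+1}$, and put $d_b=|P|$. Then $P=\ell_{b+1}-\lambda\Delta$ with $|\lambda|\le2b^2$.

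Suppose $w$ fits both $b$ and $b+1$. Then $|w\cdot\Delta|\le2b^{-4}$, and hence $w\cdot P=1+O(b^{-2})$. Since $P\perp\Delta$ and $d_b\le2b^2|\Delta|$,

$$|w|\,d_b=\sqrt{(w\cdot P)^2+d_b^2(w\cdot\Delta)^2/|\Delta|^2}=1+O(b^{-2}).\tag{8}$$

Taking $w=\eta_b$ shows that $d_b\ge\frac12e^{(1-\theta)b/2}$.

*Step 3: Growth of $d_b$ requires a late switch.* Let $b'$ denote the next jump after a jump $b$. Call $b$ *final* if there is a switch in $[b/\theta,b']$. We claim that if $b$ is not final, then

$$\log(d_{b'}/d_b)\le C\sum_{i=b}^{b'}i^{-2}.\tag{9}$$

Put $h=\lceil b/\theta\rceil$. If $b'<h$, then $\xi_b$ fits $b,b+1,b',b'+1$, and (8) gives (9). Otherwise none of $h,\dots,b'$ is a switch. Both $\xi_b$ and $\eta_h$ fit $h$, and both $\eta_{i-1}$ and $\eta_i$ fit $i$. Hence $|\xi_b|\le|\eta_{b'}|\prod_{i=h}^{b'}(1+i^{-2})$, and (8) again gives (9).

As $d_b\to\infty$ along the jumps, there are infinitely many final jumps. Denote them by $b_1<b_2<\cdots$, and choose switches $b_k^*$ with

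$$b_k/\theta\le b_k^*\le b_k'\le b_{k+1}.$$

No jump lies strictly between $b_k$ and $b_k'$, so

$$|\ell_i|\le C|\ell_{b_k+1}|\quad\text{for }b_k<i\le b_k'.\tag{10}$$

By (9) and (10), $d_{b_{k+1}}\le Cd_{b_k'}\le C|\ell_{b_k'}|\le C|\ell_{b_k+1}|$. The quantity $\Pi_k=d_{b_k}|\ell_{b_k+1}|$ therefore satisfies

$$\Pi_k\ge c\,d_{b_k}d_{b_{k+1}}\ge c\,e^{(1-\theta)(b_k+b_{k+1})/2}.\tag{11}$$

*Step 4: An area limits the growth of $\Pi_k$.* Let $\Lambda_b$ be the area of the parallelogram spanned in $L^2$ by the two coordinates of $\psi_b$, divided by $\|\phi_b\|$. We prove three estimates.

First, choose $z\in\mathbb R^2$ with $\det(\eta_b,z)=1$. For $i\in\{b,b+1\}$, computing the area as base times height gives

$$\Lambda_i=\frac{\|\eta_b\cdot\psi_i\|}{\|\phi_i\|}\,\min_{\lambda\in\mathbb R}\|(z-\lambda\eta_b)\cdot\psi_i\|.$$

The first factor is $1+O(b^{-4})$. The second is nonincreasing in $i$, because the subspaces are nested. Thus $\Lambda_{b+1}\le(1+O(b^{-4}))\Lambda_b$, and

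$$\Lambda_i\le C\Lambda_b\quad\text{for all }i\ge b.\tag{12}$$

Second, let $b$ be a jump. Since $\phi_{b+1}\perp V_b$, we have $\ell_{b+1}=\mathbb E[\psi_b\phi_{b+1}]/\|\phi_{b+1}\|^2$. The matrix of inner products of two vectors with two unit vectors has determinant at most the area spanned by the first pair. Hence $d_b|\Delta|=|\det(\ell_b,\ell_{b+1})|\le\Lambda_b/\|\phi_{b+1}\|$. With (6), this yields

$$d_b|\ell_{b+1}|\le Cb^{2+q}e^{sb}\Lambda_b.\tag{13}$$

Third, let $b$ be a switch with vectors $w,w'$, and put $\Delta'=w-w'$. Then $|\Delta'|\ge b^{-2}|w'|\ge b^{-2}/(2|\ell_b|)$, so

$$\|\Delta'\cdot\psi_b\|\le2b^{-4}\|\phi_b\|\le4|\Delta'||\ell_b|\|\phi_b\|.$$

Choose $P'=w'-\lambda\Delta'$ orthogonal to $\Delta'$. Since $|\lambda|\le b^2$, we have $\|\phi_b-P'\cdot\psi_b\|\le3b^{-2}\|\phi_b\|$. This gives $P'\cdot\ell_b\ge1/2$, and so

$$\|P'\cdot\psi_b\|\le2\|\phi_b\|\le4|P'||\ell_b|\|\phi_b\|.$$

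It follows that $\|z\cdot\psi_b\|\le8|\ell_b|\|\phi_b\|$ for every unit vector $z$.

Apply this at $b=b_k^*$, with $z$ orthogonal to $\xi=\xi_{b_k}$. By (6) and (7), $\|\xi\cdot\psi_{b_k^*}\|\le Ce^{-sb_k/\theta}$. By (8), $1/|\xi|\le2d_{b_k}$. Using (10), we obtain

$$\Lambda_{b_k^*}\le8|\ell_{b_k^*}|\,\frac{\|\xi\cdot\psi_{b_k^*}\|}{|\xi|}\le Ce^{-sb_k/\theta}\,\Pi_k.\tag{14}$$

Combining (12), (13) and (14) gives

$$\Pi_{k+1}\le Cb_{k+1}^{2+q}\,e^{s(b_{k+1}-b_k/\theta)}\,\Pi_k.\tag{15}$$

*Step 5: The recursion.* Put $Z_k=b_1+\dots+b_k$. Iterating (15) and comparing with (11) gives

$$(1-\theta)(Z_{k+1}-Z_{k-1})\le q(Z_k-Z_{k-1}/\theta)+o(Z_k).$$

Let $y_k=Z_k/Z_{k-1}$, which is at least $1/\theta$, and let $a=q/\theta-1+\theta$. Dividing by $Z_k$ gives

$$(1-\theta)y_{k+1}+a/y_k\le q+o(1).$$

In particular, $y_k$ is bounded. Let $\rho$ be its limit superior if $a\ge0$, and its limit inferior otherwise. In both cases $\liminf_k a/y_k\ge a/\rho$. Along a subsequence with $y_{k+1}\to\rho$, we obtain $(1-\theta)\rho+a/\rho\le q$. This is (5) with $m=2$ and $\rho\ge1/\theta>1$, contradicting $\theta<\theta^*$. ∎

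### B.5 Proof of Theorem 4

**Lower bound.** Suppose $N_1(\epsilon)\le Q/\epsilon^2$ with $Q\ge1$. For a large constant $A$, put $n_0=1$ and $n_i=AQn_{i-1}^q$ for $1\le i\le p$. This sequence is increasing, and $n_p=(AQ)^{1/\theta_p}$.

Apply Lemma 4 with each of $n_1,\dots,n_p$. Let $V_j$ be the sum of the first $j$ resulting subspaces, with $V_0=\{0\}$. Lemma 3 with $\mu=1/(p+2)$ gives a context whose residuals satisfy $\|\phi_j\|\ge cn_j^{-s}$ for $0\le j\le p$.

Let $\ell_0,\dots,\ell_p\in\mathbb R^p$ be the slopes at this context. Let $w^1,\dots,w^p$ be the vectors from Lemma 4, and put $w^0=(1,0,\dots,0)$. For $i\ge1$ we have $|w^i|\le CA^{-1/2}n_{i-1}^{-s}$, so (2) gives

$$|w^i\cdot\ell_j|\le CA^{-1/2}\quad(j<i),\qquad|w^i\cdot\ell_j-1|\le C\epsilon n_p^s\quad(j\ge i).$$

The $(p+1)\times(p+1)$ matrix $(w^i\cdot\ell_j)$ has rank at most $p$. The upper triangular matrix of ones has an inverse of norm at most $2$. The two matrices must therefore differ by at least $1/(2p+2)$ in some entry. Choose $A$ so large that this cannot be an entry with $j<i$. Then $\epsilon n_p^s\ge c$, that is, $Q\ge c_1\epsilon^{-\theta_p/s}$, where $c_1$ is the same for all priors in $\mathcal P_p$.

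For large $T$, choose $\epsilon$ with $T\epsilon^2=\frac12c_1\epsilon^{-\theta_p/s}$. This number is at least $1$, so $N_1(\epsilon)>T$. Hence $W_1(T)\ge T\epsilon\ge cT^{\kappa(\theta_p)}$. Bounded $T$ is covered by $W_1(T)\ge W_1(1)=1$.

**Construction.** Let $a_1=\theta_p$ and $a_{j+1}=\theta_p+qa_j$, so that $a_1<\dots<a_p=1$. Put $\tau_l=(l+l_0)!$ for a large constant $l_0$. For $k=(l-1)m+j$ with $l\ge1$ and $1\le j\le m$, set

$$b_k=a_j\tau_l,\qquad g_k=q(b_k-\tau_{l-1}).$$

Both sequences are nonnegative and increasing, and $g_k-qb_k=-q\tau_{l-1}$. They therefore define a staircase prior.

Take $\tau=\tau_l$, $k_0=(l-1)m+1$ and $k_1=lm$. Condition (3) holds because $\sum_{l'\ge l}e^{-q\tau_{l'}}\le Ce^{-q\tau_l}$. Condition (4) holds with

$$\Theta=\theta_p\tau_l+q\tau_{l-1}=(\theta_p+o(1))\tau_l,$$

since $a_{j+1}-qa_j=\theta_p\ge1-q$. Lemmas 5 and 6 give $W_1(T)\le T^{\kappa(\theta_p)+o(1)}$ along $T=\lfloor e^{q\tau_l+\Theta}\rfloor$. ∎

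### B.6 Proof of Corollary 1

Let $\theta_\infty=\max\{0,1-q\}$, so that $\kappa(\theta_\infty)=\max\{1/2,1-\nu/D\}$. Since $\theta_p\ge\theta_\infty$, Theorem 4 gives the lower bound. Conversely, for $\theta\in(\theta_\infty,1)$, choose $\rho>1$ with $(1-\theta)\rho<q$. Then (5) holds for all large $m$, and the construction in Appendix B.4 has regret exponent at most $\kappa(\theta)$. Let $\theta\downarrow\theta_\infty$. ∎
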